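# Sharp rates for online tests of linear-equality constraints under limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected stochastic gradient descent (PSGD) fits a model under linear-equality constraints while storing a few vectors, but the standard online test of those constraints stores matrices. This paper determines what is lost when that is not possible. We consider Gaussian linear regression with $d$ free parameters, $q=O(d)$ constraints, and an unknown covariance matrix with spectrum in $[1,\kappa]$. For sample sizes $d\le T=o(d\log d)$ and every memory size between $d\log^2d$ and $d^{2-c}$ bits, the smallest violation detectable in one pass is

$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(1+o(1))k^*},\qquad k^*=\frac{\log(d/\sqrt q)}{\log(d\log d/T)}.$$

In particular, when the sample size is proportional to the dimension, no such test attains any polynomial rate, although the $F$ test attains $q^{1/4}T^{-1/2}$. The lower bound holds for all algorithms. It is attained by mini-batch PSGD with Chebyshev learning rates.

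## 1. Introduction

Stochastic gradient descent (SGD) is used on large data streams because it reads each observation once and keeps only a few parameter vectors. Its averaged iterate is asymptotically normal [16], and confidence intervals can be built online by plug-in, batch-means and bootstrap methods [3, 6]. Liu, Yuan and Shang [13] extended this theory to parameters satisfying linear-equality constraints. They also proposed an online chi-square test of the constraints, which compares the projected and unprojected averages. With $p$ parameters, this test maintains $p\times p$ matrices, so it needs far more memory than the estimates it compares.

Two lines of research bear on whether the extra memory is necessary. The first constructs online procedures in growing dimension. Agrawalla, Balasubramanian and Ghosal [1] obtained inference for a linear functional of least-squares SGD when the sample size is at least $p^{1+\delta}$, and linear hypotheses in high-dimensional online M-estimation are treated in [8]. The second proves lower bounds for algorithms with bounded memory, for example in sparse regression [20] and in the detection of planted structures [7]; see also [23]. Following Raz [17], Sharan, Sidford and Valiant [19] showed that subquadratic memory slows the recovery of the whole parameter in nearly noiseless isotropic regression. The optimal bound for the noiseless problem appears in [15]. A sample scale of order $p\log p$ is also known for Oja's algorithm [5]. To our knowledge, none of these works gives the rate at which linear constraints can be tested with limited memory.

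This paper finds that rate in Gaussian linear regression, for a few constraints or for many. There are three contributions.

(i) We construct a test from two runs of mini-batch PSGD. It stores a bounded number of vectors and estimates no covariance matrix.

(ii) We prove that no one-pass test with memory up to $d^{2-c}$ bits improves on it, where $d$ is the number of free parameters. The two bounds agree in the leading constant of the exponent, including its dependence on the condition number and on the number of constraints.

(iii) It follows that the cost of limited memory can be much larger than a logarithmic factor. For $T=o(d\log d)$, every such test has trivial worst-case power at some separation $d^{-o(1)}$.

Section 2 formulates the problem. Section 3 presents the test, and Section 4 presents the lower bound and the sharp rate. The proofs are in the appendix.

## 2. Problem formulation

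Let $Z_t=(X_t^\top,Y_t)^\top$, $t=1,\dots,T$, be independent $N(0,\Omega)$ vectors with $X_t\in\mathbb R^p$. The matrix $\Omega$ is unknown and satisfies $I\preceq\Omega\preceq\kappa I$ for a known constant $\kappa>1$. The parameter is

$$\theta^*=\operatorname*{argmin}_{\theta\in\mathbb R^p}\mathrm E(Y-X^\top\theta)^2 .$$

Let $B$ be a known matrix of rank $q$, let $P$ be the orthogonal projection onto $\mathrm{Ker}(B)$, and put $d=p-q$. We test

$$H_0:\ B\theta^*=0\qquad\text{vs.}\qquad H_1(\delta):\ \|(I-P)\theta^*\|\ge\delta .$$

A constraint $B\theta^*=b$ takes this form when the response is redefined as $Y-X^\top\theta'$ with $B\theta'=b$. After a rotation we write $X=(u^\top,x^\top)^\top$, where $u\in\mathbb R^q$ holds the tested covariates and $x\in\mathbb R^d$ the others. Then

$$\mathrm{Cov}(u,Y\mid x)=\mathrm{Cov}(u\mid x)\,\theta_u^*,\qquad \|\theta_u^*\|=\|(I-P)\theta^*\|. \tag{2.1}$$

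**Example 1** (One coefficient). The hypothesis $\theta_1^*=0$ has $q=1$ and $d=p-1$.

**Example 2** (Equality of two groups). The hypothesis $\theta_j^*=\theta^*_{j+p/2}$ for all $j\le p/2$ has $q=d=p/2$.

An *$m$-bit test* has a state with at most $2^m$ possible values. At time $t$ the new state is an arbitrary measurable function of the old state, $Z_t$, $t$ and an independent random seed. The decision $\phi\in\{0,1\}$ depends on the last state and the seed. Neither computation nor the seed is charged. The minimax separation rate is

$$\delta^*=\inf\Big\{\delta:\ \sup_{H_0}\mathrm E\phi+\sup_{H_1(\delta)}\mathrm E(1-\phi)\le\tfrac12\ \text{ for some $m$-bit test}\Big\}.$$

For comparison, the $F$ test is a function of the running Gram matrix, which takes $O(p^2\log T)$ bits. It detects violations of order $q^{1/4}T^{-1/2}$ whenever $T\ge2p$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. The positive constants $c,C$ do not depend on $d$ and may change from line to line. Finally,

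$$\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad k^*=\frac{\log(d/\sqrt q)}{\log(d\log d/T)} .$$

## 3. Projected SGD with Chebyshev learning rates

Take consecutive batches $\mathcal B_1,\dots,\mathcal B_{k+1}$ of sizes $n_1,\dots,n_{k+1}$. Starting from $\theta_0=0$, compute

$$\theta_j=\theta_{j-1}+\frac{\gamma_j}{n_j}P\sum_{t\in\mathcal B_j}X_t(Y_t-X_t^\top\theta_{j-1}),\quad j\le k,$$

$$\xi=\frac{I-P}{n_{k+1}}\sum_{t\in\mathcal B_{k+1}}X_t(Y_t-X_t^\top\theta_k).$$

The vector $\xi$ is the part of the gradient that the projection discards. Repeat the computation on new observations to obtain $\xi'$. For a target separation $\delta$,

$$\text{reject }H_0\ \text{ if }\ \xi^\top\xi'>\delta^2/2. \tag{3.1}$$

**Assumption A1.**

(i) $1\le q=O(d)$.

(ii) $d\le T=o(d\log d)$.

**Remark 1.** Assumption A1 covers the proportional regime in both examples. Put $\lambda=d\log d/T$, so that $\lambda\to\infty$ and $\lambda\le\log d$. Then $k^*\asymp\log d/\log\lambda$. Hence every $k\asymp k^*$ satisfies

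$$\frac{c\log d}{\log\log d}\le k=o(\log d),\qquad \log(kd/T)\sim\log\lambda. \tag{3.2}$$

**Theorem 1.** *In both of the following cases, the test (3.1) can be implemented with $O(p\log T)$ bits.*

(i) *Let Assumption A1 hold and fix $\varepsilon\in(0,1)$. Take $k=\lfloor(1-\varepsilon/2)k^*\rfloor$, $n_j=\lfloor T/(2k+2)\rfloor$, and*

$$\frac1{\gamma_j}=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\frac{(2j-1)\pi}{2k}.$$

*For $\delta=\varrho^{(1-\varepsilon)k^*}$, both error probabilities tend to zero uniformly.*

(ii) *Let Assumption A1(i) hold and let $T\ge Cd\log d$. There are batch sizes and learning rates such that, for $\delta=bq^{1/4}T^{-1/2}$ with fixed $b\ge1$, both error probabilities are at most $C/b^2+o(1)$.*

The learning rates in part (i) are the classical Chebyshev ones [22], and the cross-product in (3.1) follows [2]. Replacing an inverse covariance matrix by a polynomial that can be estimated without bias is an idea of [11], closely related to higher-order influence functions [18].

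The batches in part (i) are much smaller than $d$, so $\theta_k$ need not be an accurate estimate. The test uses only that its bias is $O(\varrho^k)$ and that its variance in each direction is at most $(Ckd/T)^k/d$. The number $k^*$ is, to first order, the last step at which this variance is below $q^{-1/2}$.

## 4. Limits of online specification tests

We next show that neither a different algorithm nor a much larger memory improves Theorem 1(i).

**Assumption A2.** For some constant $c_0>0$, $m\le d^2\exp(-c_0k^*)$.

Since $k^*=o(\log d)$, this holds whenever $m\le d^{2-c}$ for a fixed $c>0$.

**Theorem 2.** *Let Assumptions A1 and A2 hold, fix $\varepsilon>0$, and put $\delta=\varrho^{(1+\varepsilon)k^*}$. Every sequence of $m$-bit tests satisfies*

$$\inf_{H_1(\delta)}\mathrm E\phi\le\sup_{H_0}\mathrm E\phi+o(1).$$

*Consequently, if also $m\ge d\log^2d$, then*

$$\log\frac1{\delta^*}\ \sim\ \log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\cdot\frac{\log(d/\sqrt q)}{\log(d\log d/T)} .$$

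Thus one pass with limited memory is worth $(1+o(1))k^*$ steps of Chebyshev iteration on the population problem. We return to the examples with $2p\le T=O(p)$.

**Example 1** (Continued). The $F$ test has rate $p^{-1/2}$, whereas $\delta^*=\varrho^{(1+o(1))\log p/\log\log p}$.

**Example 2** (Continued). The $F$ test has rate $p^{-1/4}$, whereas $\delta^*=\varrho^{(1/2+o(1))\log p/\log\log p}$.

**Remark 2.** The loss is caused by the unknown Hessian $\Sigma=\mathrm E(XX^\top)$. If $\Sigma$ is known, using averages of $(I-P)\Sigma^{-1}X_tY_t$ in (3.1) gives the rate of the $F$ test. If it is unknown, Theorems 1(ii) and 2 show that this rate returns at $T\asymp d\log d$. We do not determine the exact exponent inside that window. The theorems concern one pass and fixed $\kappa$.

The proof hides many weakly attached tridiagonal chains in $\Omega$. Such chains are the classical hard instances for first-order methods [14]. We follow the Hermite levels of the likelihood through the stream, as Fourier levels are followed in [4, 10], and we discard large likelihood values as in [17]. Analytic continuation in the edge weights then measures the cost of crossing a chain. A Laplacian comparison supplies the dependence on $q$.

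## Appendix

Section A.1 collects preliminary lemmas, and Section A.2 proves Theorem 1. Section A.3 derives Theorem 2 from Lemma A.4, which is proved in Section A.4.

### A.1. Preliminary lemmas

For a function $f$ of a standard Gaussian vector $g$, let $f_h$ be its Hermite component of degree $h$, and let $\mathcal P_Df=\sum_{h\le D}f_h$.

**Lemma A.1.**

(i) *The singular values of an $n\times N$ standard Gaussian matrix, $n\le N$, lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.*

(ii) *If a standard Gaussian vector is conditioned on a convex set and $F$ is 1-Lipschitz on that set, then $\mathrm Ee^{t(F-\mathrm EF)}\le e^{t^2/2}$.*

(iii) *For $0<\epsilon\le1$, $\|f_h\|_2\le\epsilon^{-h/2}\|f\|_{1+\epsilon}$. A Hilbert-space-valued polynomial of degree at most $h$ satisfies $\|f\|_8\le7^{h/2}\|f\|_2$.*

**Proof.** See [21] for (i), [12] for (ii), and [9, Chapter 5] for (iii). ∎

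For polynomials with coefficients in a Hilbert space, the Bargmann norm is $\|\sum c_\alpha\zeta^\alpha\|_B^2=\sum\alpha!\|c_\alpha\|^2$. We recall three standard facts [9].

- The transform $f\mapsto\mathrm E[f(g)e^{\zeta^\top g-\zeta^\top\zeta/2}]$ is an isometry from $L^2$ to this norm. It turns Hermite degree into homogeneous degree, and multiplication by $g$ into $\zeta+\partial$.
- Its inverse on polynomials is $F\mapsto\mathrm E_{g'}F(g+\mathrm ig')$, where $g'$ is an independent copy of $g$.
- Evaluated at $g+\mathrm ig'$, homogeneous polynomials of different degrees are orthogonal, and $\mathrm E\|F(g+\mathrm ig')\|^2=2^e\|F\|_B^2$ in degree $e$.

**Lemma A.2.**

(i) *Let $(\zeta_{i\alpha})$ be a matrix of distinct variables with $n$ rows, and let each $F_\alpha$ have degree at most $e$. Then $\sum_i\|\sum_\alpha\zeta_{i\alpha}F_\alpha\|_B^2\le(n+e)\sum_\alpha\|F_\alpha\|_B^2$.*

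(ii) *If $F(\zeta,\zeta')$ is homogeneous of degrees $e,e'$, then $\|F(\zeta,\zeta)\|_B^2\le\binom{e+e'}{e}\|F\|_B^2$. Identifying four groups of variables multiplies the squared norm in total degree $e$ by at most $4^e$.*

(iii) *For complex symmetric $H$, put $V_i(H)=(\zeta^\top H\zeta/2)^i/i!$. Then $\langle V_i(H),V_i(H')\rangle_B$ is the coefficient of $t^i$ in $\det(I-tH\overline{H'})^{-1/2}$.*

(iv) *As a formal power series in $H$, multiplication by $e^{g^\top Hg/2}$ becomes $e^{Q_1}e^{Q_2}e^{Q_3}e^{Q_4}$, where*

$$Q_1=\frac{\zeta^\top H\zeta}2,\quad Q_2=\sum_{l\ge2}\frac{\zeta^\top H^l\zeta}2,\quad Q_3=\sum_{l\ge1}\frac{\zeta^\top H^l\partial+\frac12\operatorname{tr}H^l}{l},\quad Q_4=\sum_{l\ge1}\frac{\partial^\top H^l\partial}2 .$$

**Proof.** The adjoint of $\zeta_{i\alpha}$ is $\partial_{i\alpha}$. Hence the left side of (i) equals

$$n\sum_\alpha\|F_\alpha\|_B^2+\sum_{i,\alpha,\alpha'}\langle\partial_{i\alpha'}F_\alpha,\partial_{i\alpha}F_{\alpha'}\rangle_B.$$

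Apply Cauchy–Schwarz and $\sum\|\partial_{i\alpha}F\|_B^2\le e\|F\|_B^2$.

The first claim in (ii) follows from Cauchy–Schwarz on each coefficient and Vandermonde's identity. Iterating gives multinomial coefficients, which sum to $4^e$, and one more application of Cauchy–Schwarz gives the second claim.

For small real $H$, the function $e^{\zeta^\top H\zeta/2}$ is the transform of the likelihood ratio of $N(0,I+H)$ to $N(0,I)$. Two such ratios have inner product $\det(I-HH')^{-1/2}$. This gives (iii), since both sides are polynomials in $H$ and $\overline{H'}$.

For (iv), put $\Gamma=(I-H)^{-1}$ and let $F$ be the transform of $f$. Completing the square shows that the transform of $fe^{g^\top Hg/2}$ is

$$(\det\Gamma)^{1/2}\,e^{\zeta^\top(\Gamma-I)\zeta/2}\,\big(e^{\partial^\top(\Gamma-I)\partial/2}F\big)(\Gamma\zeta).$$

Substitution of $\Gamma\zeta$ is the operator $\exp(\zeta^\top(\log\Gamma)\partial)$. ∎

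The memory bound enters only through the next lemma.

**Lemma A.3.** *Let $M$ be a function of a random element $W$ with at most $2^m$ values, and let $W,W'$ be conditionally independent copies given $M$. For $F\ge0$ and $r\ge2$, $\mathrm EF(W,W')\le2^{m/r}\|F\|_r$, where the norm is taken under independent copies.*

**Proof.** The density of the pair relative to the product law is $\sum_j1\{M=M'=j\}/\Pr(M=j)$. For $r'=r/(r-1)$, its $r'$-th moment is $\sum_j\Pr(M=j)^{2-r'}\le2^{m(r'-1)}$. Apply Hölder's inequality. ∎

### A.2. Proof of Theorem 1

Regard $\theta_j$ as a vector in $\mathbb R^d$. Put $\Sigma_x=\mathrm E(xx^\top)$, $\theta^\circ=\Sigma_x^{-1}\mathrm E(xY)$, $\mu_j=\mathrm E\theta_j$ and $V_j=\|\mathrm{Cov}(\theta_j)\|$. Then

$$\mu_j-\theta^\circ=(I-\gamma_j\Sigma_x)(\mu_{j-1}-\theta^\circ),\qquad \mathrm E\xi=\mathrm{Cov}(u,Y\mid x)+\mathrm E(ux^\top)(\theta^\circ-\mu_k).$$

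By (2.1), the first term of $\mathrm E\xi$ vanishes under $H_0$ and has norm at least $\delta$ under $H_1(\delta)$. The Gaussian fourth-moment formula gives $\mathrm{Cov}\{X(Y-X^\top\theta)\}\preceq2\kappa^2(1+\|\theta\|^2)I$. Therefore

$$V_j\le\|I-\gamma_j\Sigma_x\|^2V_{j-1}+\frac C{n_j}\big(1+\|\mu_{j-1}\|^2+dV_{j-1}\big),$$

$$V:=\|\mathrm{Cov}(\xi)\|\le CV_k+\frac C{n_{k+1}}\big(1+\|\mu_k\|^2+dV_k\big).$$

The statistic $\xi^\top\xi'$ has mean $\|\mathrm E\xi\|^2$ and variance at most $2V\|\mathrm E\xi\|^2+qV^2$.

In case (i), $\prod_j(1-\gamma_jt)$ is the rescaled Chebyshev polynomial, bounded by $2\varrho^k$ on $[1,\kappa]$. Thus $\|\mu_k-\theta^\circ\|\le C\varrho^k=o(\delta)$. Each step multiplies $1+\|\mu_j\|^2+dV_j$ by at most $Ckd/T$. By (3.2),

$$\sqrt q\,V\le\frac{\sqrt q}d\Big(\frac{Ckd}T\Big)^{k+1}\le d^{-\varepsilon/7}.$$

Since $\delta=d^{-o(1)}$, Chebyshev's inequality proves the claim.

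In case (ii), take $\gamma_j=1/\kappa$, $k=\lceil\kappa\log T\rceil$ and

$$n_j=\Big\lceil C_1d+\frac T{8\kappa}\Big(1-\frac1{2\kappa}\Big)^{k+1-j}\Big\rceil$$

with $C_1$ large. The two runs use at most $T$ observations. We have $\|\mu_j\|\le C$, $\|\mu_k-\theta^\circ\|\le C/T$ and $V_j\le(1-\frac3{4\kappa})V_{j-1}+C/n_j$. Summing the geometric series gives $V\le C/T$, and Chebyshev's inequality applies again.

The algorithm stores an iterate, a running sum and $\xi$. Round their entries to multiples of $T^{-C_2}$ and clip them at $\pm T^{C_2}$. Rounding errors are propagated by independent matrices, one per batch, with expected norms at most $C(1+p/n_j)$. In both cases the product of these bounds is at most $T^C$, and so are the second moments of the exact stored vectors. For large $C_2$, Markov's inequality shows that, with probability $1-o(1)$, no clipping occurs and the statistic changes by at most $T^{-2}$. ∎

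### A.3. Proof of Theorem 2

We build a prior from many pairs of hidden chains. Changing one sign at a time, and then tilting the prior, leads from $H_0$ to $H_1(\delta)$. Each comparison involves only four chains.

Fix $a$ with $0<2a<(\kappa-1)/(\kappa+1)$ and $\tau$ with $0<\tau<\min(c_0/300,1/4)$. Put

$$k=\lceil(1+\tau)k^*\rceil,\quad \Lambda=e^{\tau k},\quad \eta=\Lambda^{-3},\quad N=\lfloor d/8\rfloor,\quad R=\Big\lfloor\frac d{4k}\Big\rfloor,\quad w^2=c_1\frac NT\log\Lambda,$$

where the absolute constant $c_1$ is chosen in Section A.4. By (3.2), $\Lambda=d^{o(1)}$, and $\Lambda$ exceeds every power of $\log d$. Also $w\to\infty$, $T/N=o(\log\Lambda)$ and $k,w^2\le\log d$. Finally, $(k-1)\log w^2\sim(1+\tau)\log(d/\sqrt q)$.

By Assumption A2 we may increase $m$ to $\lfloor N^2\Lambda^{-200}\rfloor$. We may also replace $q$ by $\min(q,\lfloor N\Lambda^{-100}\rfloor)$, keeping $k^*$ unchanged, because the remaining tested covariates can be independent noise supplied by the seed. After this replacement,

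$$q\le N\Lambda^{-100},\qquad w^{2k-2}\ge\Lambda^{10}d/\sqrt q. \tag{A.1}$$

**The four-chain model.** Let $A$ be the $k\times k$ matrix with $a$ on the two diagonals adjacent to the main one and zeros elsewhere. Let $g=(G_1,\dots,G_4,v_1,v_2)$ be standard Gaussian, with $G_\nu\in\mathbb R^{N\times k}$ and $v_i\in\mathbb R^q$. Write $G_{\nu j}$ for column $j$ of $G_\nu$. By Lemma A.1(i), the set

$$\mathcal G=\big\{\|G_\nu^\top G_\nu/N-I\|\le\Lambda/\sqrt N,\ \|v_i\|\le\sqrt q+\Lambda\ \text{ for all }\nu,i\big\}$$

has probability at least $1-e^{-c\Lambda^2}$.

Fix signs $\sigma\in\{\pm1\}^4$, a vector $\pi\in\mathbb R^{q+1}$ with $\|\pi\|\le2\eta/\sqrt R$, and a $(q+1)\times q$ matrix $\Pi$ with $\|\Pi\|\le2\eta$. Given $g\in\mathcal G$, the observations $(y,x_1,\dots,x_4)\in\mathbb R^{q+1}\times(\mathbb R^N)^4$ are independent $N(0,I+\Delta(g))$ vectors. The only nonzero blocks of the symmetric matrix $\Delta$ are

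$$\Delta_{x_\nu x_\nu}=\frac{G_\nu AG_\nu^\top}N,\qquad \Delta_{yx_\nu}=\frac{\sigma_\nu\pi G_{\nu1}^\top}{\sqrt N}+\frac{\Pi v_{\lceil\nu/2\rceil}G_{\nu k}^\top}N$$

and their transposes. On $\mathcal G$,

$$\|\Delta\|\le\bar a:=\frac{1+2a}2<1,\qquad \|\pi\|^2+\frac{\|\Pi v_i\|^2}N\le C\Lambda^{-100}. \tag{A.2}$$

For an $m$-bit test on $T$ such observations, let $\psi_\sigma(g)$ be its rejection probability on $\mathcal G$, and zero off $\mathcal G$.

**Lemma A.4.** *If $\sigma$ and $\sigma'$ differ in one coordinate, then*

$$|\mathrm E_g(\psi_\sigma-\psi_{\sigma'})|\le\frac{2\Lambda\sqrt N}{Rw^{2k-2}}+N^{-10},\qquad |\mathrm E_g(\psi_\sigma\,v_1^\top v_2)|\le\frac{\Lambda\sqrt q}{Rw^{2k-2}}+N^{-10}.$$

We derive the theorem from this lemma in four steps.

*Step 1: the prior.* Draw $v_1,\dots,v_R$ and $S_1,\dots,S_{2R}$ independently, with the laws of $v_1$ and $G_1^\top G_1/N$ conditioned on $\mathcal G$. Independently, draw a uniformly distributed $d\times2Rk$ matrix $(O_1,\dots,O_{2R})$ with orthonormal columns. Set $U_\nu=O_\nu S_\nu^{1/2}$. For $\sigma\in\{\pm1\}^{2R}$ and $y=(u^\top,Y)^\top$, define

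$$\mathrm{Cov}(y)=I,\qquad \mathrm{Cov}(x)=I+\sum_\nu U_\nu AU_\nu^\top,$$

$$\mathrm{Cov}(Y,x)=\frac\eta{\sqrt R}\sum_\nu\sigma_\nu U_{\nu1}^\top,\qquad \mathrm{Cov}(u,x)=\frac\eta{\sqrt N}\sum_\nu v_{\lceil\nu/2\rceil}U_{\nu k}^\top .$$

The event $\mathcal E=\{\|(v_1,\dots,v_R)\|\le3\sqrt N\}$ has probability at least $1-e^{-cN}$. On $\mathcal E$, the covariance matrix is within $2a+o(1)$ of $I$. Multiplying it by $(1+\kappa)/2$ places its spectrum in a fixed compact subset of $(1,\kappa)$ and does not change $\theta^*$. We suppress this scale factor. Let $\Psi_\sigma$ be the rejection probability of the given test, set to zero if the matrix is not positive definite.

The chains occupy orthogonal subspaces, so

$$\mathrm{Cov}(u,Y\mid x)=-\frac{\eta^2}{\sqrt{NR}}\sum_\nu\sigma_\nu\omega_\nu v_{\lceil\nu/2\rceil},\qquad \omega_\nu=[S_\nu(I+AS_\nu)^{-1}]_{k1}. \tag{A.3}$$

Here $|\omega_\nu-\omega|\le C\Lambda/\sqrt N$, with $\omega=[(I+A)^{-1}]_{k1}$. The recurrence for tridiagonal determinants gives

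$$|\omega|=\frac{a^{k-1}}{\det(I+A)}\ge c\varrho_a^k,\qquad \varrho_a=\frac{2a}{1+\sqrt{1-4a^2}} .$$

*Step 2: reduction to four chains.* Call $(v_r,U_{2r-1},U_{2r})$ unit $r$. Fix two units and condition on the others. The four remaining frames can be generated by first drawing four mutually orthogonal $N$-dimensional subspaces, uniformly in the orthogonal complement of the other frames. One then draws a uniform frame in each subspace. This is possible because $2Rk+4N\le d$. Condition on the subspaces too, and let $x_1,\dots,x_4$ be the coordinates of $x$ in them.

Let $x_0$ be the rest of $x$, and suppose that the other units satisfy the norm bound defining $\mathcal E$. The residual $y-\mathrm E(y\mid x_0)$ has covariance $I+O(\eta^2)$. This covariance, the regression coefficients and the law of $x_0$ depend only on the conditioning. The whitened residual and $x_1,\dots,x_4$ follow the four-chain model with $g$ conditioned on $\mathcal G$. They are independent of $x_0$, which the seed can supply. Hence Lemma A.4 applies conditionally, at the cost of a factor $1/\Pr(\mathcal G)\le2$.

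*Step 3: leaving the null.* Let $\sigma^\circ=(+,-,+,-,\dots)$. The terms in $\omega$ cancel in (A.3), whose norm on $\mathcal E$ is then at most $C\eta^2\Lambda/\sqrt N=o(T^{-1/2})$. Subtracting this vector from $\mathrm{Cov}(u,Y)$ gives an exact null model. The Kullback–Leibler divergence between the two laws of the whole sample is $o(1)$. Thus $\mathrm E\Psi_{\sigma^\circ}\le\sup_{H_0}\mathrm E\phi+o(1)$.

Now change the $R$ negative signs one at a time, and write $\Psi_+$ for the result. Step 2 and (A.1) give

$$|\mathrm E\Psi_+-\mathrm E\Psi_{\sigma^\circ}|\le C\Lambda\sqrt N\,w^{2-2k}+o(1)=o(1).$$

*Step 4: reaching the alternative.* For $\vartheta\in\mathbb R^q$ with $\|\vartheta\|\le1/\Lambda$, define the polynomial

$$F(\vartheta)=\mathrm E\Big[\Psi_+\prod_{r=1}^R(1+\vartheta^\top v_r)\Big].$$

Each factor is affine in $\vartheta$, so its Laplacian is

$$\operatorname{tr}\nabla^2F=\sum_{r\ne r'}\mathrm E\Big[\Psi_+\,v_r^\top v_{r'}\prod_{i\ne r,r'}(1+\vartheta^\top v_i)\Big].$$

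We have $\mathrm E|1+\vartheta^\top v_i|\le1+e^{-c\Lambda^2}$ and $\mathrm E(1+\vartheta^\top v_i)^2\le1+\Lambda^{-2}$. By Cauchy–Schwarz, the event that the other units violate the norm bound contributes at most $e^{-cN}$ to each term. Step 2 and (A.1) give

$$\sup|\operatorname{tr}\nabla^2F|\le CR\Lambda\sqrt q\,w^{2-2k}+o(1)=o(q).$$

The function $F(\vartheta)-\|\vartheta\|^2\sup|\operatorname{tr}\nabla^2F|/(2q)$ is superharmonic on the ball. Hence some $\vartheta$ with $\|\vartheta\|=1/\Lambda$ has $F(\vartheta)\le F(0)+o(1)$.

Clip each $\vartheta^\top v_r$ to $[-1,1]$ in the product. By symmetry this gives a probability density, and it changes $F(\vartheta)$ by at most $(1+e^{-c\Lambda^2})^R-1=o(1)$. Under the resulting prior, $\mathcal E$ has probability $1-o(1)$, again by Cauchy–Schwarz. The variables $\Lambda\vartheta^\top v_r$ are independent, with mean $(1+o(1))/\Lambda$ and bounded variance. Therefore $\|\sum_rv_r\|\ge R/(2\Lambda)$ with probability $1-o(1)$. On these events, (2.1) and (A.3) give

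$$\|\theta_u^*\|\ge\frac{\eta^2}{\sqrt{NR}}\Big(\frac{|\omega|R}\Lambda-C\Lambda\sqrt R\Big)\ge\varrho_a^k\Lambda^{-8}.$$

As $2a\uparrow(\kappa-1)/(\kappa+1)$ we have $\varrho_a\uparrow\varrho$. For $a$ close to this limit and $\tau$ small, the last bound exceeds $\varrho^{(1+\varepsilon)k^*}$. Hence $\inf_{H_1(\delta)}\mathrm E\phi\le F(0)+o(1)=\mathrm E\Psi_++o(1)$. With Step 3 this proves the first assertion. The second follows from Theorem 1(i). ∎

### A.4. Proof of Lemma A.4

We first bound a polynomial truncation of the likelihood, allowing large complex edge weights. We then show that the truncation is accurate at the true weights. The Schwarz lemma finishes the proof.

Condition on the seed, and put

$$n=\lfloor N\Lambda^{-6}\rfloor,\quad L=\lceil T/n\rceil,\quad \beta=\frac{w^2n}N,\quad D=\lceil N\Lambda^{-96}\rceil,\quad K=D\Lambda^2,\quad J=\lceil D\Lambda^3\rceil .$$

Then $\Lambda^{-6}\le\beta\le\Lambda^{-6}\log d$. Divide the stream into $L$ blocks of size $n$, appending ignored observations if needed. Let $M_t$ be the state after block $t$, and let $\mathcal F_t=\sigma(M_1,\dots,M_t)$. Write $\mathrm E_0$ for expectation under standard Gaussian observations.

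Let $\mathcal L_g$ be the likelihood ratio of block $t$, and put $\ell_t(g)=\mathrm E_0(\mathcal L_g\mid\mathcal F_t)$ for $g\in\mathcal G$. Then $f^{(t)}=\ell_1\cdots\ell_t$ is the likelihood ratio of $(M_1,\dots,M_t)$.

Let $\Xi=(\Xi_0,\Xi_1,\dots,\Xi_4)$ be the data matrix of the block plus $\mathrm i$ times an independent standard Gaussian matrix, with columns grouped as $(y,x_1,\dots,x_4)$. Set $Q=\operatorname{tr}(\Delta(g)\Xi^\top\Xi)/2$. The Bargmann transform of $\mathcal L_g$ in the data is $e^Q$. Its Hermite component of degree $2j$ is therefore the conditional expectation of $Q^j/j!$ given the data. Define

$$\tilde\ell_t(g)=\sum_{j=0}^J\frac{\mathrm E_0(Q^j\mid\mathcal F_t)}{j!},\qquad F^{(0)}=1,\qquad F^{(t)}=\mathcal P_D\big(F^{(t-1)}\tilde\ell_t\big),$$

where $\mathcal P_D$ acts on $g$. These are polynomials in $g$. They remain defined when $A$ is replaced by $zA$ and $\sigma$ by $z'\sigma$, for complex numbers with

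$$|z|\le w,\qquad |z'|^2\le R/\sqrt N. \tag{A.4}$$

We measure polynomials in $g$ by the norms

$$\|f\|_{(s)}^2=\sum_h\sqrt{h!}\,s^{-h}\|f_h\|_2^2 .$$

To follow the moment $\mathrm E_g(fv_1^\top v_2)$, we use an auxiliary commutative algebra $\mathcal V$. Its basis is $1$, $e_*$ and $e_{1i},e_{2i}$ for $i\le q$. We set $e_{1i}e_{2i}=e_*$, and all other products of two non-unit basis elements are zero. The basis is orthogonal, $\|1\|=1$, and the other basis elements have squared norm $1/q$. Directly from the definition,

$$\sum_i\|e_{ri}f\|^2\le\|f\|^2\qquad(f\in\mathcal V,\ r=1,2). \tag{A.5}$$

For a scalar polynomial $f$, let $\mathcal Sf$ be obtained by substituting $v_{ri}+N^{1/4}e_{ri}$ for $v_{ri}$. Thus

$$\mathcal Sf=f+N^{1/4}\sum_{r,i}\frac{\partial f}{\partial v_{ri}}e_{ri}+\sqrt N\sum_i\frac{\partial^2f}{\partial v_{1i}\partial v_{2i}}e_* .$$

The map $\mathcal S$ is multiplicative. The images $\mathcal Sf_h$ are mutually orthogonal, so $\|\mathcal S\mathcal P_Df\|_{(s)}\le\|\mathcal Sf\|_{(s)}$. Gaussian integration by parts gives

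$$|\mathrm E_gf|\le\|\mathcal Sf\|_{(s)},\qquad |\mathrm E_g(fv_1^\top v_2)|\le\sqrt{q/N}\,\|\mathcal Sf\|_{(s)}. \tag{A.6}$$

**Lemma A.5.** *There is an absolute constant $C_0$ with the following property. Assume (A.4) and $N\Lambda^{-4}\le s^2\le N\Lambda^{-2}$. Let $f$ be an $\mathcal F_{t-1}$-measurable $\mathcal V$-valued polynomial of degree at most $3J$, and let $\ell$ be $\tilde\ell_t$ or $\mathcal S\tilde\ell_t$. Then*

$$\mathrm E_0\big(\|f\ell\|_{(s)}^2\mid\mathcal F_{t-1}\big)\le e^{C_0\beta}\|f\|^2_{(se^{-C_0\beta})}.$$

**Proof.** Condition on $\mathcal F_{t-1}$ and write $M=M_t$. Identify polynomials in $g$ with their transforms. A term has *grade* $j$ if it is homogeneous of degree $2j$ in $\Xi$.

*Step 1: factorization.* Put $W_\nu=\Xi_\nu^\top\Xi_\nu$ and $H=\bigoplus_\nu zA\otimes W_\nu/N$, extended by zero on the variables $v_1,v_2$. Then $Q=g^\top Hg/2+Q_5$, where $Q_5$ comes from the blocks $\Delta_{yx_\nu}$. The substitution $\mathcal S$ affects only $Q_5$. By Lemma A.2(iv), multiplication by $e^Q$ is $e^{Q_1}\cdots e^{Q_5}$. Consequently

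$$f(\ell-1)=\sum_{\iota\ne0}\sum_h\mathrm E_0\Big(\Big[\frac{Q_1^{i_1}\cdots Q_5^{i_5}}{i_1!\cdots i_5!}f_h\Big]_{\le J}\ \Big|\ M\Big), \tag{A.7}$$

where $\iota=(i_1,\dots,i_5)$ and the bracket keeps grades at most $J$. Fix $\iota$ and $h$. Put $I=i_1+\dots+i_5\le J$ and $h^*=h+2I\le5J$. Every intermediate degree in $g$ is at most $h^*$.

*Step 2: one factor.* Let $\|\cdot\|_{B,s}$ be the Bargmann norm in $\Xi$, with coefficients measured by $\|\cdot\|_{(s)}$. Let $Q_r^{(l)}$ be the part of $Q_r$ of grade $l$. We claim that, for $r=2,\dots,5$, $j\le J$, and $\Upsilon$ of grade $j-l$ and degree at most $h^*-2$ in $g$,

$$\|Q_r^{(l)}\Upsilon\|_{B,s}^2\le Cj\beta h^*(4\beta)^{(l-2)_+}\|\Upsilon\|_{B,s}^2. \tag{A.8}$$

For $r\le4$, treat the four chains separately. The contribution of chain $\nu$ is a bounded multiple of $N^{-l}\sum_{\alpha,\alpha'}(W_\nu^l)_{\alpha\alpha'}\mathcal O_{\alpha\alpha'}\Upsilon$, where $\mathcal O_{\alpha\alpha'}$ acts on $g$ only. Apply Lemma A.2(i) to $\Xi_\nu$ $l$ times and to $\Xi_\nu^\top$ $l-1$ times. Apply it once more, with one row, to the final pairing with $\Xi_\nu$. Since $2J\le n$, the squared norm is at most

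$$2j(2n)^l(2N)^{l-1}N^{-2l}\sum\|\mathcal O_{\alpha\alpha'}\Upsilon\|_{B,s}^2=\frac{j(4\beta)^l}{Nw^{2l}}\sum\|\mathcal O_{\alpha\alpha'}\Upsilon\|_{B,s}^2 .$$

Put $A_l=(zA)^l$, so that $\|A_l\|\le w^l$ and $\|A_l\|_F^2\le kw^{2l}$. Let $\zeta_\alpha$ be the $k$ variables belonging to row $\alpha$ of $G_\nu$. For a polynomial of degree $e$ and unit $L^2$ norm, Lemma A.2(i) and Cauchy–Schwarz give the following bounds.

| $\mathcal O_{\alpha\alpha'}$ | Bound on $w^{-2l}$ times the sum of squared $L^2$ norms | Bound on the ratio of weights |
|---|---|---|
| $\zeta_\alpha^\top A_l\zeta_{\alpha'}$, $l\ge2$ | $4kN^2$ | $(e+2)/s^2$ |
| $\zeta_\alpha^\top A_l\partial_{\alpha'}$ | $2Ne$ | $1$ |
| $\delta_{\alpha\alpha'}\operatorname{tr}A_l$, $l\ge2$ | $Nk^2$ | $1$ |
| $\partial_\alpha^\top A_l\partial_{\alpha'}$, $e\ge2$ | $ke(e-1)$ | $s^2/\sqrt{e(e-1)}$ |

The trace term vanishes for $l=1$. As $\beta kN/s^2$, $\beta k^2$ and $ks^2/N$ are at most one, (A.8) follows for $r\le4$.

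The operator $Q_5$ has grade one. It is a sum of eight terms $N^{-1/2}b^\top\Xi_0^\top\Xi_\nu G_{\nu i}$ with $i\in\{1,k\}$. Here $b$ is $z'\sigma_\nu\pi$, or $\Pi v_r/\sqrt N$, or the image of the latter under $\mathcal S$. For a vector of operators $(b_\alpha)$, call the best constant in $\sum_\alpha\|b_\alpha f\|_{(s)}^2\le C\|f\|_{(s)}^2$ its *size*.

Writing $g=\zeta+\partial$ shows that multiplication by $G_{\nu i}$ or $v_r$ has size at most $CN\sqrt{h^*}/s$. By (A.4), (A.5) and $\eta=\Lambda^{-3}$, each $b$ then has size at most $C\sqrt{h^*}s/N$. Apply Lemma A.2(i) to $\Xi_0$ and to the pairing with $\Xi_\nu$. The resulting factor is

$$Cjn\cdot\frac1N\cdot\frac{N\sqrt{h^*}}s\cdot\frac{\sqrt{h^*}s}N\le Cj\beta h^*,$$

which proves (A.8) for $r=5$.

*Step 3: powers and products.* Fix $r\ge2$ and an input free of $\Xi$. Let $\Upsilon_{i,j}$ be the grade $j$ part of its image under $Q_r^i/i!$. The operators $Q_r^{(l)}$, $l\ge1$, commute, so $j\Upsilon_{i,j}=\sum_llQ_r^{(l)}\Upsilon_{i-1,j-l}$. Use Cauchy–Schwarz with weights $2^l$, then (A.8) and $j\ge i$. This gives

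$$\sum_{j\le J}64^j\|\Upsilon_{i,j}\|_{B,s}^2\le\frac{C\beta h^*}i\sum_{j\le J}64^j\|\Upsilon_{i-1,j}\|_{B,s}^2 .$$

Give $Q_2,\dots,Q_5$ four separate copies of the variables $\Xi$, and apply this bound to each in turn. Identifying the copies costs $16^j$ in grade $j$, by Lemma A.2(ii). Passing from the Bargmann norm to expectation costs $4^j$. Therefore

$$\Upsilon:=\Big[\frac{Q_2^{i_2}\cdots Q_5^{i_5}}{i_2!\cdots i_5!}f_h\Big]_{\le J-i_1}\quad\text{satisfies}\quad \mathrm E_0\|\Upsilon\|_{(s)}^2\le\|f_h\|_{(s)}^2\prod_{r=2}^5\frac{(C\beta h^*)^{i_r}}{i_r!}. \tag{A.9}$$

*Step 4: the memory bound.* Let $i=i_1\ge1$, $V=V_i(H)$ and $\Theta=N\Lambda^{-46}$. Let $\Xi,\Xi'$ be conditionally independent copies given $M$, and use primes for functions of $\Xi'$. The convex set $\{\max_{\nu\ge1}\|\Xi_\nu\|\le6\sqrt N\}$ has probability at least $1-e^{-cN}$, and $\|H\|\le Cw$ on it.

For $\Xi'$ in this set, $\operatorname{tr}(H\overline{H'})$ is $Ckw^2$-Lipschitz in $\Xi$ on the set. Its mean there is zero, because $\Xi\mapsto\mathrm i\Xi$ changes its sign. By Lemma A.1(ii), independent copies lie in the set and have $|\operatorname{tr}(H\overline{H'})|>Ckw^2\sqrt m$ with probability at most $e^{-2m}$. By Lemma A.3 with $r=2$, the probability for our pair is at most $2^{m/2}e^{-m}$.

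Since $m\ge N$, outside an event of probability $e^{-cN}$ we have, for $|t|=i/\Theta$,

$$|\log\det(I-tH\overline{H'})|\le Ckw^2\sqrt m\,|t|+CkNw^4|t|^2\le i .$$

Here we used $\sqrt m\le N\Lambda^{-100}$ and $NJ/\Theta^2\le2/\Lambda$. Lemma A.2(iii) and Cauchy's estimate then give $|\langle V,V'\rangle_B|\le(e\Theta)^i/i!$.

For each Hermite component $\Upsilon_{h'}$ of $\Upsilon$, it follows that

$$\mathrm E_0\|\mathrm E_0(V\otimes\Upsilon_{h'}\mid M)\|^2=\mathrm E\big[\langle V,V'\rangle\langle\Upsilon_{h'},\Upsilon'_{h'}\rangle\big]\le\frac{2(e\Theta)^i}{i!}\mathrm E_0\|\Upsilon_{h'}\|^2 .$$

To bound the exceptional event here, use $\|V\|\le\|H\|_F^i$, Hölder's inequality with exponents $2,8,8,8,8$, and Lemma A.1(iii). Its contribution is at most $e^{-cN}N^{CJ}\mathrm E_0\|\Upsilon_{h'}\|^2$. This is absorbed because $J\log N=o(N)$ and $\Theta\ge i$.

By Lemma A.2(ii), replacing the tensor product by the ordinary product costs $\binom{h'+2i}{2i}\le e^{\beta h^*}\beta^{-2i}$. The weights change by a factor of at most $(h^*/s^2)^i$. Since $\Theta/(\beta^3s^2)\le\Lambda^{-24}$,

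$$\mathrm E_0\|\mathrm E_0(V\Upsilon\mid M)\|_{(s)}^2\le e^{\beta h^*}\frac{(\beta h^*)^i}{i!}\mathrm E_0\|\Upsilon\|_{(s)}^2. \tag{A.10}$$

For $i=0$ this holds by Jensen's inequality.

*Step 5: summation.* Apply Cauchy–Schwarz to the sum over $\iota$ in (A.7), with weights $2^I$. For fixed $\iota$, at most $4I+1$ values of $h$ contribute to each output degree. By (A.9) and (A.10),

$$\mathrm E_0\|f(\ell-1)\|_{(s)}^2\le\sum_h\|f_h\|_{(s)}^2\,e^{\beta h}\sum_{I\ge1}\frac{\{C\beta(h+2I)\}^I}{I!}\le\sum_h\big(e^{C_0\beta(h+1)}-1\big)\|f_h\|_{(s)}^2 .$$

The last step uses $(h+2I)^I\le(2h)^I+(4I)^I$ and $I^I\le e^II!$. Since $\mathrm E_0\ell=1$, we have $\mathrm E_0\|f\ell\|_{(s)}^2=\|f\|_{(s)}^2+\mathrm E_0\|f(\ell-1)\|_{(s)}^2$. The lemma follows. ∎

Choose $c_1=1/(2C_0)$, so that $e^{C_0\beta L}\le\Lambda$, and put $s_t=\sqrt N\Lambda^{-2}e^{C_0\beta t}$. Iterating Lemma A.5 gives, throughout (A.4),

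$$\mathrm E_0\|\mathcal SF^{(L)}\|_{(s_L)}^2\le\Lambda. \tag{A.11}$$

In the next two lemmas $z=z'=1$.

**Lemma A.6.** *For every $t\le L$, $\ \mathrm E_0\mathrm E_g\big[1_{\mathcal G}f^{(t)}1\{f^{(t)}>e^K\}\big]\le e^{-D\Lambda}$.*

**Proof.** In Steps 1 and 2 we take $\pi=0$ and $\Pi=0$.

*Step 1: one group of blocks.* Consider consecutive blocks with $n'\le c_2N$ observations in total, and condition on the earlier states. The new states form a message $M$ of $m'\le2\Lambda^6m$ bits. Let $\mathbf X_\nu$ be the data matrix of $x_\nu$, and put $\mathcal X=\{\max_\nu\|\mathbf X_\nu\|^2\le(1+c_3)N\}$. Choose $c_3>0$ with $2(1+c_3)\bar a/(1+\bar a)<1$, and then choose $c_2$ small. Each $\Delta_{x_\nu x_\nu}$ has rank at most $k$, so Lemma A.1(i) gives $\Pr_g(\mathcal X^c)\le e^{-cN}$ for $g\in\mathcal G$.

Let $\mathcal L_g$ now be the likelihood ratio of the group. Put $\ell=\mathrm E_0(\mathcal L_g\mid M)$ and $\bar\ell=\mathrm E_0(\mathcal L_g1_{\mathcal X}\mid M)$. We claim

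$$\mathrm E_0\mathrm E_g(1_{\mathcal G}\bar\ell^{\,2})\le e^D. \tag{A.12}$$

Condition on the matrices $G_\nu^\top G_\nu$. The eigenvalues $\lambda_i$ of each $\Delta_{x_\nu x_\nu}$ are then fixed, and its $k$ eigenvectors $o_i$ in the column space of $G_\nu$ form a uniform frame. Let $\mathcal Z(\mathbf X,\mathbf X')$ be the average of $\mathcal L_g(\mathbf X)\mathcal L_g(\mathbf X')$ over the frames, and let $\langle\cdot\rangle$ denote the corresponding posterior expectation. Then

$$\nabla_{\mathbf X_\nu}\log\mathcal Z=\mathbf X_\nu\sum_i\frac{\lambda_i}{1+\lambda_i}\langle o_io_i^\top\rangle .$$

Given the other eigenvectors, $o=o_i$ has density proportional to $\exp(\sum_\alpha\mu_\alpha o_\alpha^2/2)$ on a unit sphere, in suitable coordinates. At least $N-k-2n'$ of the $\mu_\alpha$ vanish. On $\mathcal X\times\mathcal X$ all of them are at most $2(1+c_3)\bar aN/(1+\bar a)$. Integration by parts along rotations in a coordinate plane gives

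$$\langle o_\alpha^2-o_{\alpha'}^2\rangle=(\mu_\alpha-\mu_{\alpha'})\langle o_\alpha^2o_{\alpha'}^2\rangle .$$

Summing over the indices with $\mu_{\alpha'}=0$ yields $(N-k-2n'-\mu_\alpha^+)\langle o_\alpha^2\rangle\le1$. The off-diagonal second moments vanish by symmetry. Hence $\langle o_io_i^\top\rangle\preceq CI/N$, and $\log\mathcal Z$ is $Ck$-Lipschitz on the convex set $\mathcal X\times\mathcal X$.

Under independent standard Gaussian data $\mathcal Z$ has mean one. By Jensen's inequality, the conditional mean of $\log\mathcal Z$ on $\mathcal X\times\mathcal X$ is at most $\log2$. Lemma A.1(ii) gives $\|\mathcal Z1_{\mathcal X\times\mathcal X}\|_r\le2e^{Crk^2}$.

Given the Gram matrices, the mean of $\bar\ell^{\,2}$ is the mean of $\mathcal Z1_{\mathcal X\times\mathcal X}$ over two copies that are conditionally independent given $M$. Lemma A.3 with $r=\sqrt{m'}$ bounds it by $\exp(Ck^2N\Lambda^{-97})\le e^D$. This proves (A.12). Since $\ell\le2\max(\bar\ell,\ell-\bar\ell)$, it follows that

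$$\mathrm E_0\mathrm E_g\big[1_{\mathcal G}\,\ell\,1\{\ell>e^b\}\big]\le4e^{D-b}+2e^{-cN}. \tag{A.13}$$

*Step 2: iteration.* Let $\mathbb P^\circ$ be the joint law of $g$ and the states, restricted to $\mathcal G$. Let $f$ and $f\ell$ be the likelihood ratios before and after a group. By (A.13), for $b\le K$,

$$\mathbb P^\circ\big(f\ell>e^{2b+D+3D\Lambda}\big)\le\mathbb P^\circ(f>e^b)+e^b\big(4e^{-b-3D\Lambda}+2e^{-cN}\big)\le\mathbb P^\circ(f>e^b)+5e^{-3D\Lambda}.$$

The first $t$ blocks form at most $CT/N=o(\log\Lambda)$ groups. Starting from $b=0$, the threshold therefore stays below $\Lambda^{o(1)}D\Lambda\le K/2$. The final ratio $f^\circ$ satisfies $\mathbb P^\circ(f^\circ>e^{K/2})\le\Lambda e^{-3D\Lambda}$.

*Step 3: general $\pi$ and $\Pi$.* For $g\in\mathcal G$, compare the full data with those of the model with $\pi=0$ and $\Pi=0$. By (A.2), their likelihood ratio has second moment at most $\exp(CT\Lambda^{-100})\le e^D$. The same bound holds for its conditional expectation $f^{(t)}/f^\circ$. By the Cauchy–Schwarz and Markov inequalities, the quantity in the lemma is at most

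$$e^{D/2}(\Lambda e^{-3D\Lambda})^{1/2}+e^{D-K/2}\le e^{-D\Lambda}.\qquad∎$$

**Lemma A.7.** *For $\chi=1$ and for $\chi=v_1^\top v_2$,*

$$\big|\mathrm E_g(\psi_\sigma\chi)-\mathrm E_0\big[\phi\,\mathrm E_g(F^{(L)}\chi)\big]\big|\le N^{-11}.$$

**Proof.** Define

$$\bar f^{(t)}=f^{(t)}1_{\mathcal G}1\Big\{\max_{i\le t}f^{(i)}\le e^K\Big\},\qquad \epsilon_t=\bar f^{(t-1)}\ell_t-\bar f^{(t)}\ge0.$$

Lemma A.6 gives $\mathrm E_0\mathrm E_g\epsilon_t\le e^{-D\Lambda}$. Write $\bar f=\bar f^{(t-1)}$. Since $\tilde\ell_t$ has degree at most $2J$,

$$\mathcal P_D\bar f^{(t)}-\mathcal P_D\big(\tilde\ell_t\,\mathcal P_D\bar f\big)=E_1+E_2+E_3,$$

where

$$E_1=-\mathcal P_D\epsilon_t,\qquad E_2=\mathcal P_D\Big(\tilde\ell_t\sum_{D<h\le D+2J}\bar f_h\Big),\qquad E_3=\mathcal P_D\big(\bar f(\ell_t-\tilde\ell_t)\big).$$

We show that each $\mathrm E_0\|E_i\|_{(s_t)}$ is at most $e^{-D}$. In degrees at most $D$ the weights are at most one. There are at most $N^{CD}$ orthonormal Hermite products of these degrees, and each is bounded by $N^{CD}$ on $\mathcal G$. This already gives $\mathrm E_0\|E_1\|_{(s_t)}\le N^{CD}e^{-D\Lambda}$.

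For $E_2$, use $0\le\bar f\le e^K$ and Lemma A.1(iii) with $\epsilon=\Lambda^{-2}$. They give $\|\bar f_h\|_2\le\Lambda^he^D(1+\mathrm E_g\bar f)$. Since $\mathrm E_0\mathrm E_g\bar f\le1$, Lemma A.5 yields

$$\mathrm E_0\|E_2\|_{(s_t)}\le Ce^D\sum_{h>D}\big(\sqrt{3J}\,\Lambda^2/s_0\big)^{h/2}\le e^{-D}.$$

For $E_3$, let $\mathcal K_j(g,g')$ be the coefficient of $t^j$ in $\det(I-t\Delta(g)\Delta(g'))^{-n/2}$. By Lemma A.2(iii), it is the inner product of the degree $2j$ components of $\mathcal L_g$ and $\mathcal L_{g'}$. Conditional expectation is a contraction, so

$$\mathrm E_0\|E_3\|_2^2\le e^{2K}N^{CD}\,\mathrm E_{g,g'}\Big[1_{\mathcal G\times\mathcal G}\sum_{j>J}|\mathcal K_j|\Big].$$

Let $\varsigma$ be the sum of the moduli of the eigenvalues of $\Delta(g)\Delta(g')$. Cauchy's estimate on $|t|=1/\bar a$ gives $|\mathcal K_j|\le\bar a^{\,j}e^{Cn\varsigma}$.

Write $\Delta=\mathbf U\mathbf A\mathbf U^\top$ with $\mathbf U=\operatorname{diag}(I,G_1/\sqrt N,\dots,G_4/\sqrt N)$, and put $\mathbf Q=\mathbf U^\top\mathbf U'$. The nonzero eigenvalues of $\Delta(g)\Delta(g')$ are those of $\mathbf A\mathbf Q\mathbf A'\mathbf Q^\top$. The $yy$ block of $\mathbf A$ is zero, so (A.2) gives

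$$\varsigma\le\|\mathbf A\mathbf Q\|_F\|\mathbf A'\mathbf Q^\top\|_F\le C\Lambda^{-100}+CN^{-2}\sum_\nu\|G_\nu^\top G'_\nu\|_F^2 .$$

For fixed $g'\in\mathcal G$, the last sum is stochastically smaller than $2N\chi^2(4k^2)$. Since $n/N\to0$, the expectation of $1_{\mathcal G\times\mathcal G}e^{Cn\varsigma}$ is at most $e^D$. Hence $\mathrm E_0\|E_3\|_2^2\le e^{2K-cJ}N^{CD}\le e^{-2D}$.

The initial error is $\|\mathcal P_D1_{\mathcal G}-1\|_2\le e^{-c\Lambda^2}$. By Lemma A.5, later blocks enlarge the expected norm of each error by a factor of at most $\Lambda$. Thus

$$\mathrm E_0\|\mathcal P_D\bar f^{(L)}-F^{(L)}\|_{(s_L)}\le\Lambda\big(e^{-c\Lambda^2}+3Le^{-D}\big)\le N^{-20}.$$

Both choices of $\chi$ have degree at most two and satisfy $|\mathrm E_g(f\chi)|\le N\|f\|_{(s_L)}$ for every polynomial $f$. Finally, $\mathrm E_g(\psi_\sigma\chi)=\mathrm E_0[\phi\,\mathrm E_g(1_{\mathcal G}f^{(L)}\chi)]$, and replacing $1_{\mathcal G}f^{(L)}$ by $\bar f^{(L)}$ changes this by at most $NLe^{-D\Lambda}$. ∎

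**Proof of Lemma A.4.** Chain $\nu$ has $k+1$ edges: the term containing $\sigma_\nu$, the $k-1$ terms from $A$, and the term containing $v_{\lceil\nu/2\rceil}$. Give each edge its own scalar weight. Then $\mathrm E_g(F^{(L)}\chi)$ is a polynomial in these weights.

Each hidden vector $G_{\nu j}$ or $v_i$ lies on exactly two edges. Changing its sign is the same as changing the signs of those two weights. This operation preserves the Gaussian law and commutes with $\mathcal P_D$. Therefore, in every monomial, the exponents have constant parity along each chain.

For $\chi=1$, the two chains attached to the same $v_i$ have equal parity. Every monomial in the difference between the polynomials for $\sigma$ and $\sigma'$ is thus odd along two whole chains. For $\chi=v_1^\top v_2$, the two chains attached to each $v_i$ have opposite parity, so again two whole chains are odd.

In both cases the polynomial is divisible by $z^{2k-2}z'^2$. Multiply it by $\phi$, take $\mathrm E_0$, and apply the Schwarz lemma in each variable on the bidisc (A.4). Its modulus at $z=z'=1$ is at most $w^{2-2k}\sqrt N/R$ times its supremum on the bidisc. By (A.6) and (A.11), the supremum is at most $2\Lambda$ in the first case and $\Lambda\sqrt{q/N}$ in the second. Lemma A.7 completes the proof. ∎

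## References

[1] B. Agrawalla, K. Balasubramanian, P. Ghosal, Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$, arXiv:2510.19734.

[2] S. X. Chen, Y.-L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing, Annals of Statistics 38 (2010) 808–835.

[3] X. Chen, J. D. Lee, X. T. Tong, Y. Zhang, Statistical inference for model parameters in stochastic gradient descent, Annals of Statistics 48 (2020) 251–273.

[4] A. Chiplunkar, J. Kallaugher, M. Kapralov, E. Price, Factorial lower bounds for (almost) random order graph streams, FOCS, 2022.

[5] A. Dey, The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$, arXiv:2607.23914.

[6] Y. Fang, J. Xu, L. Yang, Online bootstrap confidence intervals for the stochastic gradient descent estimator, Journal of Machine Learning Research 19 (2018) 3053–3073.

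[7] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan, A unified approach to memory-sample tradeoffs for detecting planted structures, arXiv:2603.00770.

[8] D. Ham, M. Yu, T. Jacobson, Large-scale linear hypothesis testing for high-dimensional online M-estimation, arXiv:2610.07418.

[9] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[10] M. Kapralov, D. Krachun, An optimal space lower bound for approximating MAX-CUT, STOC, 2019.

[11] W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, NeurIPS, 2018.

[12] M. Ledoux, The Concentration of Measure Phenomenon, American Mathematical Society, 2001.

[13] R. Liu, M. Yuan, Z. Shang, Online statistical inference for parameters estimation with linear-equality constraints, arXiv:2105.10315.

[14] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[15] OpenAI, Memory and precision in noiseless Gaussian regression, preprint, github.com/openai/math, 2026.

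[16] B. T. Polyak, A. B. Juditsky, Acceleration of stochastic approximation by averaging, SIAM Journal on Control and Optimization 30 (1992) 838–855.

[17] R. Raz, A time-space lower bound for a large class of learning problems, FOCS, 2017.

[18] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[19] V. Sharan, A. Sidford, G. Valiant, Memory-sample tradeoffs for linear regression with small error, STOC, 2019.

[20] J. Steinhardt, J. Duchi, Minimax rates for memory-bounded sparse linear regression, COLT, 2015.

[21] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing, Cambridge University Press, 2012.

[22] D. Young, On Richardson's method for solving linear systems with positive definite matrices, Journal of Mathematics and Physics 32 (1953) 243–255.

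[23] Memory-sample tradeoffs in high-dimensional statistics, arXiv:2612.42591.
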